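# Adversarial Robustness of the Information Bottleneck: A Data-Processing Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) has been proposed as a defense against adversarial examples. The paper *Improving Adversarial Robustness: An Information-Theoretic Perspective* supports this proposal with a bound on how much an attack can change the label information in a feature representation. We prove this bound in two lines from the data-processing inequality. The proof needs no Lipschitz hypothesis and replaces the distribution-dependent constants by 0 and 1. The same paper asserts that, under an entropy-error assumption, a network with adversarial examples does not use a minimal sufficient statistic. We prove this by a short swapping argument whenever the features are not almost surely constant, and we show that it is false without this proviso. The argument also shows that the assumption forces inputs and labels to be independent.

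## 1. Introduction

Small changes to an input can alter the prediction of a deep neural network. One explanation is that the features retain more about the input than the task requires. This suggests training with IB (Tishby et al., 2000; Alemi et al., 2016), which rewards the information $I(Y;T)$ that a feature $T$ carries about the label $Y$ and penalizes the information $I(X;T)$ that it carries about the input $X$.

Anonymous (n.d.), henceforth the *source paper*, formalizes this explanation in two theorems. Its Theorem 1 is a necessary condition for adversarial examples to exist. Its Theorem 2, the main quantitative result and our principal target, bounds the *oblivious vulnerability* $|I(Y;T)-I(Y;T')|$, where $T'$ is the feature of the attacked input.

We make three contributions. (1) We give a short proof of the necessary condition, apart from a degenerate case in which it is false. (2) We prove the robustness bound at full strength by showing that its mutual-information term alone bounds the vulnerability. (3) As a complement, not needed for (2), we show that its Lipschitz term alone does so too.

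## 2. Related Work

The closest predecessor of the necessary condition is due to Wang et al. (2018). That work and the source paper both describe a proof that uses an adversarial example to construct a more compressed statistic. Our argument compares the encoder with a constant.

The source paper attributes the method behind its robustness bound to Shamir et al. (2010). That method estimates entropy differences term by term, controls the terms by the variation of $p(t|x)$ in $x$, and converts this variation into mutual information. Wang et al. (2021) prove a closely related bound for language models by estimating $|H(T|Y)-H(T'|Y)|$ and $|H(T)-H(T')|$ separately. Our proof uses none of these steps. We have not seen the supplement of the source paper, so our comparison rests on the descriptions in its main text and on these related works.

Our tools are classical (Cover & Thomas, 2012). The inequality $I(Y;T)\le I(X;T)$ is standard in the IB literature, and Jacobsen et al. (2018) and Zhu et al. (2020) apply data processing to other questions about robustness. What we add is the observation that it already implies the bound at hand. Contribution (3) uses the method of maximal coupling and Fano's inequality (Zhang, 2007; Sason, 2013).

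## 3. A Short Proof of the Necessary Condition

Let $X$ be an input, $Y$ a label with finitely many values, and $f=g\circ T$ a network with encoder $T$ and decoder $g$. In this section the encoder is deterministic, with values in a subset of Euclidean space. All maps are measurable and all logarithms are natural. We use the definitions and the assumption of the source paper.

**Definition 1** (Adversarial example). *Given an oracle $o$ and an attack $A$, the point $x'=A(x)$ is an $\epsilon$-bounded adversarial example of $x$ if $\|x-x'\|\le\epsilon$ and $f(x')\ne o(x')$.*

**Definition 2** (Minimal sufficient statistic). *A statistic of $X$ is minimal sufficient for $Y$ if it minimizes $I(X;S)$ among the statistics $S=S(X)$ that maximize $I(Y;S)$.*

For a statistic $S$ with values in the feature space, write $\operatorname{err}(S)=P[g(S)\ne Y]$.

**Assumption 1** (Monotonic entropy-error assumption). *For any two such statistics, $\operatorname{err}(S)\le\operatorname{err}(S')$ implies $H(Y|S)\le H(Y|S')$.*

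The source paper claims that if Assumption 1 holds and $f$ has an adversarial example, then $T(X)$ is not minimal sufficient. For nonconstant features, the adversarial example is not even needed.

**Theorem 1.** *If Assumption 1 holds and $T(X)$ is not almost surely constant, then $T(X)$ is not a minimal sufficient statistic.*

*Proof.* Choose feature values $a\ne b$, viewed as constant statistics, with $\operatorname{err}(a)\le\operatorname{err}(b)$. Given a measurable set $B$ of inputs, let $S$ equal $a$ on $B$ and $b$ elsewhere, and let $\bar S$ swap the two values. At every input, one of $S,\bar S$ is $a$ and the other is $b$, so
$$\operatorname{err}(S)+\operatorname{err}(\bar S)=\operatorname{err}(a)+\operatorname{err}(b)\ge 2\operatorname{err}(a).$$
Thus one of $S,\bar S$ has error at least $\operatorname{err}(a)$. Both are relabelings of $\mathbf 1_B(X)$, so Assumption 1 gives $H(Y)\le H(Y|\mathbf 1_B(X))$. Hence $Y$ is independent of every event $\{X\in B\}$, and therefore of $X$.

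Every statistic now has zero information about $Y$. A constant is therefore feasible in Definition 2, and its information about $X$ is $0<I(X;T(X))$. ∎

The excluded case cannot be recovered. If the feature space has at least two points, the first paragraph of the proof still applies, so every almost surely constant feature *is* minimal sufficient.

A toy example shows that such a network can have adversarial examples. Let $X$ be uniform on $[-1,0]$, and take
$$Y\equiv0,\qquad o\equiv0,\qquad T(x)=\max(x,0),\qquad g(t)=\mathbf 1[t>0].$$
Assumption 1 holds because all the conditional entropies vanish, and $T(X)=0$ is minimal sufficient. Yet $x+\epsilon$ is adversarial for every $x\in(-\epsilon,0]$. So the source paper's Theorem 1 is false as literally stated.

The proof also shows that Assumption 1 excludes every task in which the input is informative about the label, provided there are two feature values. For deterministic labels, the following variant avoids the assumption. It rests on the familiar fact that the label is then itself minimal sufficient (see Shamir et al., 2010; Kolchinsky et al., 2019).

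**Proposition 1.** *Let $X$ have finite support and let $Y=o(X)$. If two inputs $x,x'$ of positive probability satisfy $f(x)=o(x)=o(x')\ne f(x')$, then $T(X)$ is not minimal sufficient.*

*Proof.* The statistic $o(X)$ attains the maximal label information $H(Y)$ and has $I(X;o(X))=H(Y)$. A minimal sufficient $T$ would therefore satisfy $H(T)=I(X;T)\le H(Y)=I(Y;T)$, so $H(T|Y)=0$. Then $o(x)=o(x')$ would force $T(x)=T(x')$, contradicting $f(x)\ne f(x')$. ∎

## 4. Bounding Adversarial Vulnerability via Data Processing

This section does not use Assumption 1. The encoder is now an arbitrary conditional distribution $p(t|x)$. Let $X'=A(X)$ be the attacked input, with $\|X-X'\|\le\epsilon$. Let $T$ and $T'$ be the outputs of the encoder on $X$ and $X'$, with finite supports $\mathcal T_b$ and $\mathcal T_a$. Since the encoder sees only its input,
$$Y-X-T\qquad\text{and}\qquad Y-X'-T' \tag{1}$$
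are Markov chains.

We use two textbook facts (Cover & Thomas, 2012, Chapter 2). The first is data processing: $I(U;W)\le I(V;W)$ for a Markov chain $U-V-W$. The second is that $0\le I(V;W)\le\log n$ if $W$ takes at most $n$ values.

### 4.1. Adversarial Robustness Bound

Put $\psi(0)=0$, $\psi(u)=u\log(1/u)$ for $0<u<1/e$, and $\psi(u)=1/e$ for $u\ge1/e$. Theorem 2 of the source paper states that if $p(t|x)$ is $L$-Lipschitz in $x$ for every $t$, then
$$
\begin{aligned}
|I(Y;T)-I(Y;T')|\le{}&|\mathcal T_b\cup\mathcal T_a|\,\psi(L\epsilon)\\
&+\max\Big\{C_1|\mathcal T_b|^{1/2}I(X;T)^{1/2}+C_2|\mathcal T_b|^{3/4}I(X;T)^{1/4},\\
&\qquad\qquad C_3|\mathcal T_a|^{1/2}I(X';T')^{1/2}+C_4|\mathcal T_a|^{3/4}I(X';T')^{1/4}\Big\}
\end{aligned}\tag{2}
$$
for some constants $C_i$ that depend only on the input distribution and the attack.

**Theorem 2.** *For every encoder and every attack,*
$$|I(Y;T)-I(Y;T')|\le\max\{I(X;T),\,I(X';T')\}. \tag{3}$$
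*In particular, (2) holds with $C_1=C_3=1$ and $C_2=C_4=0$, even with its first term deleted.*

*Proof.* Two nonnegative numbers differ by at most the larger one. Data processing along (1) then gives
$$|I(Y;T)-I(Y;T')|\le\max\{I(Y;T),I(Y;T')\}\le\max\{I(X;T),I(X';T')\}.$$
Since $I(X;T)\le\log|\mathcal T_b|\le|\mathcal T_b|$, and likewise for $T'$, we have
$$I(X;T)\le|\mathcal T_b|^{1/2}I(X;T)^{1/2},\qquad I(X';T')\le|\mathcal T_a|^{1/2}I(X';T')^{1/2}.$$
As $\psi\ge0$, this proves (2). ∎

Inequality (3) is sharp. Let $Y$ be a fair bit, let $X=\epsilon Y$, and use the binary encoder $p(1|x)=x/\epsilon$ on $[0,\epsilon]$. For the attack $A\equiv0$, both sides equal $\log2$.

The proof also explains why compression narrows the gap in (2): it caps the label information of the benign and the adversarial features alike. This holds for every attack, however large.

The same argument yields Theorem 3.2 of Wang et al. (2021). There, $T=(T_1,\dots,T_m)$ and each $T_i$ is a deterministic function of a word $X_i$, with at most $|\mathcal T|$ values. Hence
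$$I(X;T)=H(T)\le\sum_iH(T_i)=\sum_iI(X_i;T_i)\le\sum_i|\mathcal T|^{1/2}I(X_i;T_i)^{1/2},$$
and similarly for $T'$. Substituting into (3) gives their bound with $B_1=B_3=1$ and $B_0=B_2=B_4=0$ in their notation.

### 4.2. Role of the Lipschitz Constant

The source paper also reads (2) as saying that smooth encoders are less vulnerable. Theorem 2 makes no use of smoothness, but this conclusion can be justified separately.

**Theorem 3.** *If $p(t|x)$ is $L$-Lipschitz in $x$ for every $t$, then*
$$|I(Y;T)-I(Y;T')|\le|\mathcal T_b\cup\mathcal T_a|\,\psi(L\epsilon).$$

The idea is to couple $T$ and $T'$ so that they agree as often as possible. The full proof is in Appendix A. As a consequence, (2) holds for *every* choice of nonnegative constants $C_1,\dots,C_4$, including zero. For a fixed feature alphabet and fixed $L$, this bound tends to zero with $\epsilon$.

## 5. Conclusion

The adversarial robustness bound for IB follows from nonnegativity of mutual information, data processing, and the entropy bound $\log n$. Each of its two summands is a bound in its own right, and together Theorems 2 and 3 give
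$$|I(Y;T)-I(Y;T')|\le\min\Big\{|\mathcal T_b\cup\mathcal T_a|\,\psi(L\epsilon),\ \max\{I(X;T),I(X';T')\}\Big\}.$$
The necessary condition on minimal sufficient statistics holds for all features that are not almost surely constant, because its assumption forces inputs and labels to be independent. It can fail for constant features.

## References

Alemi, A. A., Fischer, I., Dillon, J. V., and Murphy, K. Deep variational information bottleneck. *arXiv:1612.00410*, 2016.

Anonymous. Improving adversarial robustness: An information-theoretic perspective. Manuscript submitted to ICML, n.d.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. John Wiley & Sons, 2012.

Jacobsen, J.-H., Behrmann, J., Zemel, R., and Bethge, M. Excessive invariance causes adversarial vulnerability. *arXiv:1811.00401*, 2018.

Kolchinsky, A., Tracey, B. D., and Van Kuyk, S. Caveats for information bottleneck in deterministic scenarios. In *ICLR*, 2019. arXiv:1808.07593.

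Sason, I. Entropy bounds for discrete random variables via maximal coupling. *IEEE Transactions on Information Theory*, 59(11), 2013. arXiv:1209.5259.

Shamir, O., Sabato, S., and Tishby, N. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 411(29–30):2696–2711, 2010.

Tishby, N., Pereira, F. C., and Bialek, W. The information bottleneck method. *arXiv:physics/0004057*, 2000.

Wang, B., Wang, S., Cheng, Y., Gan, Z., Jia, R., Li, B., and Liu, J. InfoBERT: Improving robustness of language models from an information theoretic perspective. In *ICLR*, 2021. arXiv:2010.02329.

Wang, J., Jia, R., Friedland, G., Li, B., and Spanos, C. One bit matters: Understanding adversarial examples as the abuse of redundancy. *arXiv:1810.09650*, 2018.

Zhang, Z. Estimating mutual information via Kolmogorov distance. *IEEE Transactions on Information Theory*, 53(9), 2007.

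Zhu, S., Zhang, X., and Evans, D. Learning adversarially robust representations via worst-case mutual information maximization. *arXiv:2002.11798*, 2020.

## A. Proof of Theorem 3

Write $n=|\mathcal T_b\cup\mathcal T_a|$ and $\delta=L\epsilon$, and recall that $\log v\le v/e$ for all $v>0$. If $\delta=0$, then $(Y,T)$ and $(Y,T')$ have the same law. If $\delta\ge1/e$, the gap is at most $\log n\le n/e=n\psi(\delta)$. So assume $0<\delta<1/e$.

Given $(Y,X,X')$, draw $(T,T')$ from a maximal coupling of $p(\cdot|X)$ and $p(\cdot|X')$. This coupling puts mass $\min\{p(t|X),p(t|X')\}$ on each pair $(t,t)$. It leaves the laws of $(Y,T)$ and $(Y,T')$ unchanged, and
$$P[T\ne T']=\tfrac12\,\mathbb E\sum_{t\in\mathcal T_b\cup\mathcal T_a}|p(t|X)-p(t|X')|\le\frac{n\delta}{2}.$$

Put $s=e\delta\in(0,1)$ and $Z=1+(n-1)s^2$. On $\mathcal T_b\cup\mathcal T_a$, define a conditional distribution by $k(t|t')=1/Z$ if $t=t'$ and $k(t|t')=s^2/Z$ otherwise. By the chain rule, and because entropy is at most cross-entropy,
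$$
\begin{aligned}
I(Y;T)-I(Y;T')&\le I(Y;T|T')\le H(T|T')\le\mathbb E[-\log k(T|T')]\\
&=\log Z+2P[T\ne T']\log(1/s)\\
&\le\log Z-n\delta+n\psi(\delta).
\end{aligned}
$$
The same estimate holds with $T$ and $T'$ exchanged. It remains to show that $\log Z\le n\delta=ns/e$.

If $s\le1/e$, then $\log Z\le ns^2\le ns/e$. Otherwise, let $w=\log(1/s)\in(0,1)$. Convexity of $\sinh$ on $[0,1]$ gives $1/s-s=2\sinh w\le2w\sinh1\le ew$. Therefore
$$\log Z=\log\frac Zs-w\le\frac{Z}{es}-w=\frac{ns}{e}+\frac{1/s-s}{e}-w\le\frac{ns}{e}.\qquad∎$$
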